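\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\let\labelindent\relax
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\gbold}{\boldsymbol{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Pull Hard, Leave Early: Polynomial-Time Distributed Learning in Meta Tug-of-War Games up to the Spectral Threshold}
\author{Claude}
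\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Meta Tug-of-War game, each of $N$ players joins one of $K$ games and picks an action there, and a larger action lowers the rewards of the other players in that game. The main example is joint channel selection and power control. Chandak, Bistritz and Bambos gave a distributed algorithm that eventually meets all Quality of Service (QoS) targets by trying random configurations. We show that this can take exponential time, and we give a switching mechanism that takes polynomial time up to a sharp threshold. Each player leaves its game with probability proportional to the square of its action, measured against a private budget. In power control with arbitrary asymmetric gains, this meets every target within $\widetilde{\mathcal O}(N^2)$ steps whenever the normalized gain matrix has spectral radius less than $K$ and the power limits leave a headroom of order $\sqrt N$. Players use only their own noisy rewards and 1-bit signals. This extends the Foschini--Miljanic theorem from one channel to $K$. At spectral radius $K$ the targets can be infeasible, just above $K$ finding a solution is NP-hard, and polynomial headroom is necessary. A variant with no communication makes the outage rate of each player small in time logarithmic in $N$.
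\end{abstract}

\section{INTRODUCTION}
Agents in a network often have to decide both where to compete and how hard. A wireless link picks a channel and a transmission power. A robot picks a task and a level of effort. Each agent needs a minimum reward, its Quality of Service (QoS), and by working toward it the agent harms those who made the same choice. It observes only a noisy sample of its own reward. In particular, it does not know whom it is harming.

For power control on a single channel, the answer is classical. Let $G$ be the matrix of cross gains, normalized by the direct gains and the targets, and let $\rho(G)$ be its spectral radius. If $\rho(G)<1$, then links that adjust their own powers to their own measurements quickly meet all targets \cite{FM93}. With $K$ channels the links must also find a partition of themselves, out of $K^N$ candidates.

Chandak, Bistritz and Bambos \cite{CBB} introduced Meta Tug-of-War (Meta-ToW) games to model this problem. In their Meta Tug-of-Peace (Meta-ToP) algorithm, a player whose action reaches its upper limit sends a signal, after which players change games at random. They prove almost sure convergence, with no bound on the time, and they list convergence speed and better switching mechanisms as open directions. The issue is real: we show that Meta-ToP needs exponential time on a simple two-channel network, however its switching probabilities are tuned. Since the general problem contains graph coloring, no mechanism can be expected to be fast on every feasible instance. The question is how much interference the players can resolve efficiently.

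We show that the threshold is $\rho(G)=K$. The condition $\rho(G)<K$ says that the targets would be feasible on one channel if every cross gain were divided by $K$, as in ideal spreading over the whole band. Thus, given enough power, any targets achievable by spreading are also achievable with one fixed channel per link, and the links can find the channels themselves.

Our Square-Law Tug-of-Peace algorithm (Algorithm \ref{algo}) keeps the cooperative increase of actions and the resets of \cite{CBB}. The difference is in who switches. Player $n$ holds a private budget $w_n$, redraws its game with probability proportional to $(x_n/w_n)^2$, where $x_n$ is its action, and enlarges its budget whenever it does so. Like Meta-ToP, the algorithm converges with probability 1 whenever the targets are feasible with a margin (Theorem \ref{thm:as}). Our main result is that below the threshold it settles after $\widetilde{\mathcal O}(N)$ resets and $\widetilde{\mathcal O}(N^2)$ timesteps, and each player changes its game only logarithmically many times (Theorem \ref{thm:main}). No symmetry, sparsity or geometry is assumed. The result covers unknown nonlinear rewards, under a condition weaker than the spectral one. A fully distributed version (Algorithm \ref{algo-fd}) has a per-player guarantee whose time scale depends on $N$ only through a logarithm (Theorem \ref{thm:fd}).

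Theorem \ref{thm:main} requires action limits larger than the spread-spectrum powers by a factor of order $\sqrt N$. Theorem \ref{thm:lower} shows that some polynomial factor is unavoidable and that the threshold $K$ cannot be raised, even for a centralized algorithm that knows the gains.

\subsection{Related Work}
The closest work is \cite{CBB}, from which we take the model and the idea of resetting a monotone ascent by a 1-bit signal. Single-channel distributed power control goes back to \cite{FM93,Yates}, and raising powers by a fixed factor appears in \cite{BCP}. For several channels, \cite{FM95} studies an autonomous scheme by simulation. The algorithm of \cite{BB} converges to the allocation of least total power by exploring allocations through trial and error. We know of no earlier polynomial-time guarantee, for players that observe only their own rewards, that covers all gain matrices with $\rho(G)<K$.

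Fast convergence is known under additional structure. With fixed powers and symmetric interference, a player that helps itself also improves a global potential \cite{GADIA,SCH}. This gives polynomial bounds for QoS games on undirected graphs \cite{SCH}, and related potentials do so for decentralized coloring with more colors than the maximum degree \cite{CdS}. With directed interference, pure equilibria need not exist \cite{SHS}. The general bound of \cite{CL} for coloring with one-sided sensing is exponential in $N$. For gains generated by path loss in a metric space there are polylogarithmic approximations to the optimal schedule, such as \cite{KV}. These rely on the geometry and are not comparable with our results.

Our potential descends from an argument of Ball, reported in \cite{BT} and extended in \cite{Alon,GKP,KS}. It weights the interference within the classes of a partition by a left Perron vector. It shows that a nonnegative matrix with zero diagonal and row sums at most $d$ splits into $K$ principal blocks with row sums at most $2d/K$. In our terms this is a centralized existence result, at fixed powers, up to half the threshold. The factor 2 is necessary at fixed powers \cite{KS}. The spectral threshold itself appears in the coloring bounds of Wilf \cite{Wilf} and Mohar \cite{Mohar}. Indeed, the bare existence of a good partition when $\rho(G)<K$, with no limit on the powers, can be derived by applying Lov\'asz's local search \cite{Lovasz} to a symmetrization of $G$. That search needs both Perron vectors and the interference that each player causes. Our contribution is a rule that reaches the same threshold in polynomial time with none of this information.

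\subsection{Notation}
Vectors are bold and are compared componentwise. We write $\one$ for the all-ones vector, $\mathbf I$ for the identity matrix, $\rho(\cdot)$ for the spectral radius and $\II\{\cdot\}$ for an indicator. For a random variable $X$ and an event $\EE$, $\expec[X;\EE]$ means $\expec[X\,\II\{\EE\}]$. The notation $\widetilde{\mathcal O}$ hides logarithms and treats the margins, the noise level and the confidence as fixed.

\section{Problem Formulation}
We use the model of \cite{CBB}. The players are $\NN=\{1,\dots,N\}$ and the games are $\GG=\{1,\dots,K\}$. Player $n$ chooses a game $g_n\in\GG$ and an action $x_n\in[0,B_n]$, and has reward $u_n(\gbold,\xx)$. We call $\gbold$ the configuration and $(\gbold,\xx)$ the profile. Given targets $\lambda_n>0$, the goal is a profile with
\begin{equation}\label{eq:qos}
u_n(\gbold,\xx)\ge\lambda_n\quad\text{for all }n\in\NN .
\end{equation}
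At timestep $t$, player $n$ observes only $y_n(t)=u_n(\gbold(t),\xx(t))+M_n(t)$.

\begin{assumption}\label{assu-noise}
For each $n$, $M_n(t)$ is a martingale difference sequence with $|M_n(t)|\le\widehat M$, where $\widehat M>0$.
\end{assumption}

\subsection{Meta Tug-of-War Games and Their Load}
The following definition includes the games of \cite{CBB}. We do not need differentiability or strict monotonicity.

\begin{definition}\label{def:tow}
In a \textbf{Meta-ToW game}, for all $m\ne n$, the reward $u_n(\gbold,\xx)$ is nonincreasing in $x_m$ if $g_m=g_n$, and does not depend on $x_m$ otherwise.
\end{definition}

To obtain rates we must quantify how strongly the players conflict. Define the increasing, concave and differentiable function
\[
\phi(y)=\begin{cases}y,&0\le y\le2,\\ 2+2\ln(y/2),&y>2.\end{cases}
\]
It satisfies $y\phi'(y)=\min\{y,2\}\le\phi(y)\le y$.

\begin{assumption}\label{assu-load}
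There are a nonnegative matrix $F$ with zero diagonal, a positive vector $\bxi$, and numbers $\delta>0$ and $\epsilon\in(0,1)$ such that the following hold for every player $n$.
\begin{enumerate}[label=(\alph*)]
\item We have $u_n(\gbold,\xx)\ge\lambda_n+\delta$ at every profile with $x_n\ge I_n(\gbold,\xx)$, where
\[
I_n(\gbold,\xx)=\xi_n+\sum_{m:\,g_m=g_n}F_{nm}x_m .
\]
\item The \textbf{load} of player $n$ is below the number of games:
\[
\sum_{m\ne n}\phi\Big(\frac{F_{nm}\xi_m}{\xi_n}\Big)\le(1-\epsilon)K .
\]
\end{enumerate}
\end{assumption}

Part (a) says that a player is satisfied once it pulls hard enough against the others in its game. Part (b) says that, at the reference actions $\bxi$, the whole network exerts less than $K$ times what a player can withstand. The players know neither $F$ nor $\bxi$.

Since $\phi(y)\le y$, part (b) follows from $F\bxi\le(1-\epsilon)K\bxi$. It is considerably weaker, because strong interferers count only logarithmically. Two players with equal reference actions and $F_{nm}=F_{mn}=10^6$ force $\rho(F)\ge10^6$, but they add less than $29$ to each other's load.

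We measure the room between the reference action and the action limit by
\begin{equation}\label{eq:h}
h_n=\frac{16}{\epsilon^3}\Big(\frac{\xi_n}{B_n}\Big)^2 .
\end{equation}
A small $h_n$ means a large headroom.

\section{Applications}\label{sec:app}
\subsection{Multi-Channel Power Control}
Here the games are channels, the actions are powers, and the reward is the signal-to-interference-plus-noise ratio
\[
u_n(\gbold,\xx)=\frac{c_{n,n}x_n}{N_0+\sum_{m\ne n:\,g_m=g_n}c_{m,n}x_m},
\]
where $c_{m,n}>0$ is the gain from transmitter $m$ to receiver $n$ and $N_0>0$. The normalized gain matrix has entries $G_{nm}=\lambda_nc_{m,n}/c_{n,n}$ for $m\neq n$, and zero diagonal.

Suppose that $\rho(G)<K$. Put $F_{nm}=(1+\delta/\lambda_n)G_{nm}$ and $\nu_n=(\lambda_n+\delta)N_0/c_{n,n}$. For small $\delta$ and $\epsilon$ we have $\rho(F)<K'$, where $K'=(1-\epsilon)K$. The vector
\[
\bxi=(\mathbf I-F/K')^{-1}\boldsymbol\nu
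\]
satisfies $\bxi\ge\boldsymbol\nu$ and $F\bxi\le K'\bxi$. Hence \emph{Assumption \ref{assu-load} holds whenever $\rho(G)<K$}. The reference actions $\bxi$ are the minimal powers for the targets $\lambda_n+\delta$ in a single channel whose cross gains are divided by $K'$.

In some networks the condition is also nearly necessary, by the argument behind Hoffman's coloring bound \cite{Hoffman}. Let $\lambda_n=\lambda$ for all $n$, and suppose that $G+\lambda\mathbf I$ is diagonally similar to a positive semidefinite matrix $R^TR$. This holds if the links share a receiver, or if $[c_{m,n}]$ is symmetric and positive semidefinite. If \eqref{eq:qos} holds, the block of $G$ in each channel has spectral radius below 1. Splitting the columns of $R$ into blocks $R_g$ by channel gives
\[
\rho(G)+\lambda=\Big\|\sum_gR_gR_g^T\Big\|\le\sum_g\|R_g^TR_g\|<K(1+\lambda).
\]
For such networks with low targets, the condition $\rho(G)<K$ captures almost the entire feasible region.

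\subsection{Concave Requirements}
Suppose that $u_n\ge\lambda_n+\delta$ whenever $x_n\ge f_n\big((x_m\II\{g_m=g_n\})_{m\ne n}\big)$, where $f_n$ is nonnegative, nondecreasing and concave. For example, a receiver that picks the best of several linear filters has an $f_n$ that is a minimum of affine functions. Suppose also that a single game is feasible once the opponents are diluted by $K'$, meaning that $\xi_n\ge f_n((\xi_m/K')_{m\neq n})$ for some positive $\bxi$ and all $n$.

Take a tangent plane $\nu_n+\sum_mF_{nm}x_m$ of $f_n$ at this diluted point. It lies above $f_n$, its coefficients are nonnegative, and $\nu_n+(F\bxi)_n/K'\le\xi_n$. Both parts of Assumption \ref{assu-load} follow.

\section{Square-Law Tug-of-Peace Algorithms}\label{sec:algo}
We present an algorithm with 1-bit signals, then one with no communication, and then the limits on what can be achieved.

Both algorithms use a stepsize $\gamma\in(0,1/2]$, a margin $\delta>0$, a confidence parameter $\zeta\in(0,1)$, and initial actions $a_n\in(0,B_n)$. Player $n$ uses only the \emph{levels} $\min\{a_n(1+\gamma)^i,B_n\}$, $i=0,1,\dots$. It has at most
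\[
\Lambda=\max_n\big\lceil\log_{1+\gamma}(B_n/a_n)\big\rceil
\]
levels below $B_n$. Time is divided into \emph{frames}, during which the profile is fixed. Frame $j$ lasts
\[
L_j=\big\lceil32\,\widehat M^2\delta^{-2}\ln(4Nj^2/\zeta)\big\rceil
\]
timesteps. Any common upper bound on $N$ may be used here. A frame is \emph{accurate} if the average observation of every player is within $\delta/4$ of its true reward. Let $\EE$ be the event that all frames are accurate. Lemma \ref{lem:frames} shows that $\PP(\EE)\ge1-\zeta$.

For the rates, $\delta$ is the margin of Assumption \ref{assu-load} and the other parameters must be small enough.

\begin{assumption}\label{assu-step}
$\gamma\le\epsilon/12$, and $a_n\le\xi_n$ for all $n$.
\end{assumption}

\subsection{Square-Law Tug-of-Peace Algorithm}
Players start low and climb one level whenever they are dissatisfied. Player $n$ may climb up to its \emph{ceiling} $\min\{w_n,B_n\}$, where $w_n$ is its budget. A player that is dissatisfied at its ceiling calls for a reset, and at a reset every player considers leaving its game.

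\begin{algorithm}
\caption{\label{algo}Square-Law Tug-of-Peace}
\textbf{Initialization:} $x_n=w_n=a_n$, the $g_n$ are independent and uniform on $\GG$, and $\theta=3\delta/4$.

\textbf{In frames $j=1,2,\dots$, each player $n\in\NN$}
\begin{enumerate}[label=(\arabic*)]
\item Plays $x_n$ in game $g_n$ for $L_j$ timesteps. It is \emph{dissatisfied} if its average observation is below $\lambda_n+\theta$.
\item If dissatisfied and $x_n<\min\{w_n,B_n\}$, \emph{raises} its action to $\min\{(1+\gamma)x_n,B_n\}$. If dissatisfied and already at its ceiling, broadcasts $s=1$.
\item If dissatisfied, broadcasts $r=1$. Sets $\theta=3\delta/4$ if any player sent $r=1$ in this frame, and $\theta=\delta/4$ otherwise.
\item If any player sent $s=1$ in this frame, performs the \emph{switching step}. Independently, with probability
\[
p_n=\gamma\,(x_n/w_n)^2,
\]
it \emph{redraws}: it picks $g_n$ uniformly from $\GG$ and multiplies $w_n$ by $1+\gamma$. Whether or not it redraws, it resets $x_n$ to $a_n$.
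\end{enumerate}
\textbf{End}
\end{algorithm}

The reason for the square is as follows. If $m$ harms $n$, the conflict is broken up when either of them leaves. This has probability about $p_n+p_m\ge2\sqrt{p_np_m}$, and the right side is proportional to $x_nx_m$. So each conflict is dissolved at a rate that reflects its actual strength, although $m$ cannot observe the harm it does. Satisfied players must take part for this to work. The factor 2 in this inequality recovers the factor 2 that is lost at fixed powers. The growing budgets make it unnecessary to know the scales $\xi_n$.

The signal $r$ serves only to stop a borderline player from restarting the process because of noise. If it is omitted and $\theta$ stays at $3\delta/4$, the proofs below still apply, with $\tau$ in Theorem \ref{thm:main} replaced by the total number of frames in which \eqref{eq:qos} fails.

The first result shows that the algorithm retains almost sure convergence at any load.

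\begin{theorem}\label{thm:as}
Consider a Meta-ToW game under Assumption \ref{assu-noise}. Suppose that some profile $(\gbold^\circ,\xx^\circ)$, whose actions are levels, satisfies $u_n(\gbold^\circ,\xx^\circ)\ge\lambda_n+\delta$ for all $n$. Then, with probability 1, Algorithm \ref{algo} sends finitely many signals, and from some time on it plays a fixed profile $(\hat\gbold,\hat\xx)$ that satisfies \eqref{eq:qos}. On $\EE$, we have $\hat\xx\le\xx$ for every vector of levels $\xx$ with $u_n(\hat\gbold,\xx)\ge\lambda_n+\delta$ for all $n$.
\end{theorem}

For continuous rewards, the hypothesis holds for small $\gamma$, $\delta$ and $a_n$ whenever the targets can be strictly exceeded. Our main result bounds the time. In it, feasibility is a conclusion.

\begin{theorem}\label{thm:main}
Consider a Meta-ToW game under Assumptions \ref{assu-noise}--\ref{assu-step}, and suppose that $\sum_nh_n\le1/2$. Then the following hold for Algorithm \ref{algo}.
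\begin{enumerate}[label=(\alph*)]
\item Let $S$ be the total number of resets. Let $\tau$ be the least number of frames after which the profile is fixed forever and satisfies \eqref{eq:qos}. Then
\[
\expec[S;\EE]\le\frac{4N\Lambda}{\gamma},\qquad \expec[\tau;\EE]\le\frac{10N^2\Lambda^2}{\gamma}.
\]
\item The number $S_n$ of redraws of player $n$ satisfies $\expec[S_n;\EE]\le\Lambda+\gamma^{-1}\ln(1+4N\Lambda/\gamma)$.
\item The hypothesis of Theorem \ref{thm:as} holds. In particular, the algorithm settles at a profile satisfying \eqref{eq:qos} with probability 1.
\end{enumerate}
\end{theorem}

The headroom condition holds if $B_n\ge\sqrt{32N/\epsilon^3}\,\xi_n$ for all $n$. With $\gamma=\epsilon/12$ and $\Delta=\max_nB_n/a_n$, the bound on $\tau$ is $\mathcal O(N^2\epsilon^{-3}\log^2\Delta)$, which does not depend on $K$. By Markov's inequality, with probability at least $1-2\zeta$ the algorithm settles within $JL_J$ timesteps, where $J=\lceil10N^2\Lambda^2/(\gamma\zeta)\rceil$.

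\subsection{Fully Distributed Square-Law Tug-of-Peace Algorithm}
The switching step does not depend on who called for it or why. Without communication, the players can therefore perform it on a fixed schedule.

\begin{algorithm}
\caption{\label{algo-fd}Fully Distributed Square-Law Tug-of-Peace}
\textbf{Initialization:} As in Algorithm \ref{algo}. The value $\theta=3\delta/4$ never changes.

\textbf{For $k=1,2,\dots$, each player $n\in\NN$}
\begin{enumerate}[label=(\arabic*)]
\item Runs steps (1) and (2) of Algorithm \ref{algo} for the next $k$ frames, sending nothing.
\item Performs the switching step.
\end{enumerate}
\textbf{End}
\end{algorithm}

\begin{theorem}\label{thm:fd}
Under Assumptions \ref{assu-noise}--\ref{assu-step}, let $R_n(J)$ be the number of frames, among the first $J$ frames of Algorithm \ref{algo-fd}, in which $u_n<\lambda_n$. For every player $n$ and every $J\ge1$,
\[
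\frac{\expec[R_n(J);\EE]}{J}\le4h_n+\frac{6\Lambda}{\gamma\sqrt J}.
\]
The number $S_n(J)$ of its redraws in these frames satisfies $\expec[S_n(J);\EE]\le\Lambda+\gamma^{-1}\ln(1+2\sqrt J)$.
\end{theorem}

This algorithm does not settle, but it needs no condition on the headroom, and neither $N$ nor $K$ appears in the bounds. An outage rate of $\alpha$ is reached with a headroom $B_n/\xi_n$ of order $(\alpha\epsilon^3)^{-1/2}$, after $\mathcal O((\Lambda/\gamma\alpha)^2)$ frames. The size of the network enters only through the logarithm in the frame length.

\subsection{Limits}
The last result shows that the threshold and the need for headroom are properties of the problem, and that the switching rule matters.

\begin{theorem}\label{thm:lower}
The following hold for power control games with $\lambda_n=1$ for all $n$.
\begin{enumerate}[label=(\alph*)]
\item For every $K$ there is a game with $\rho(G)=K$ in which \eqref{eq:qos} is infeasible, whatever the limits $B_n$.
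\item Fix $K\ge2$ and $\epsilon>0$. Consider the games with $\rho(G)\le K+\epsilon$ in which some profile gives every player reward at least $1+N^{-4}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, even given all the gains, finds a profile satisfying \eqref{eq:qos} with probability at least $1/2$ in all of these games.
\item For $K=2$ and infinitely many $N$, there is a game that satisfies Assumption \ref{assu-load} with $\bxi=\one$, $\epsilon=1/30$ and $\delta=0.01$, in which every profile satisfying \eqref{eq:qos} has $\max_nx_n\ge N^{1/75}/2$.
\item For $K=2$ and every even $N$, there is a game in which Theorem \ref{thm:main} gives $\expec[\tau;\EE]=\mathcal O(N^2\log^2N)$, while Meta-ToP \cite[Algorithm 3]{CBB}, with any stepsizes and switching probabilities, visits a profile satisfying \eqref{eq:qos} by time $T$ with probability at most $(T+1)(3/4)^{N/10}$.
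\end{enumerate}
\end{theorem}

\section{Convergence Analysis}\label{sec:analysis}
The switching steps divide time into \emph{epochs} $k=1,2,\dots$. Let $\gbold^k$ and $\ww^k$ be the configuration and the budgets during epoch $k$. Let $\xx^k$ be the actions at its end and $\HH_k$ the history up to its end, both taken just before the switching step.

We realize that step with variables $U_n^k$ uniform on $[0,1]$ and $D_n^k$ uniform on $\GG$, independent of each other and of $\HH_k$. Player $n$ redraws if $U_n^k\le p_n^k=\gamma(x_n^k/w_n^k)^2$, and it then moves to $D_n^k$. If an epoch never ends, we continue the sequence fictitiously, taking $x_n^k=a_n$ for that and all later $k$.

Budgets are of the form $a_n(1+\gamma)^i$, so a raise never passes the ceiling. Hence $a_n\le x_n^k\le\min\{w_n^k,B_n\}$ and $p_n^k\le\gamma$. Also,
\begin{equation}\label{eq:budget}
\expec\big[(w_n^{k+1})^2-(w_n^k)^2\mid\HH_k\big]=\gamma^2(2+\gamma)(x_n^k)^2\le B_n^2 .
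\end{equation}

\begin{lemma}\label{lem:frames}
Under Assumption \ref{assu-noise}, the following hold for both algorithms.
\begin{enumerate}[label=(\alph*)]
\item $\PP(\EE)\ge1-\zeta$, and almost surely all but finitely many frames are accurate.
\item In an accurate frame, a dissatisfied player has $u_n<\lambda_n+\delta$. Any other player has $u_n\ge\lambda_n+\theta-\delta/4\ge\lambda_n$.
\item Under Assumptions \ref{assu-load} and \ref{assu-step}, if epoch $k$ ends and its frames are accurate, then
\begin{equation}\label{eq:sub}
x_n^k\le(1+\gamma)I_n(\gbold^k,\xx^k)\quad\text{for all }n .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Frames are deterministic time intervals. By the Azuma--Hoeffding inequality, frame $j$ is inaccurate with probability at most $2N\exp(-L_j\delta^2/(32\widehat M^2))\le\zeta/(2j^2)$. A union bound and the Borel--Cantelli lemma give (a). Part (b) holds because $\delta/4\le\theta\le3\delta/4$.

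For (c), a player that did not raise during the epoch has $x_n^k=a_n\le\xi_n$. Otherwise, let $\xx$ be the actions played in the frame of its last raise. By (b) and Assumption \ref{assu-load}(a), $x_n<I_n(\gbold^k,\xx)$. Actions only increase within an epoch, so $I_n(\gbold^k,\xx)\le I_n(\gbold^k,\xx^k)$. Finally, $x_n^k\le(1+\gamma)x_n$.
\end{proof}

\subsection{Almost Sure Convergence at Any Load}
The switching probabilities tend to zero, so we must check that the algorithm keeps exploring.

\begin{lemma}\label{lem:explore}
Almost surely, $w_n^k\to\infty$ for every $n$, and the sequence $\gbold^k$ visits every configuration infinitely often.
\end{lemma}
\begin{proof}
Fix $k_0$ and a configuration $\gbold^\circ$, and condition on $\HH_{k_0}$. The positive constants below depend on the game and the parameters, but not on $k_0$ or on the history.

Let $m_k$ be the conditional mean of $(w_n^k)^{-2}$. Since $p_n^k\ge\gamma a_n^2(w_n^k)^{-2}$, Jensen's inequality gives $m_{k+1}\le m_k-c\,m_k^2$ for a constant $c$. Thus $1/m_{k+1}\ge1/m_k+c$, and $m_k\le1/(c(k-k_0))$. As $w_n^k$ is nondecreasing, it tends to infinity. By \eqref{eq:budget}, the conditional mean of $(w_n^k)^2$ is at most $2kB_n^2$ for large $k$. By Markov's inequality there is a constant $C$ such that, for all large $k$, with probability at least $1/2$,
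\[
k/C\le(w_n^k)^2\le Ck\quad\text{for all }n.
\]
On this event there are constants $c_1\le c_2$ such that $p_n^i\le c_2/k$ for all $i\ge k$, and $p_n^i\ge c_1/k$ as long as $w_n^i=w_n^k$.

Consider the following event. For each $n$, exactly one $i\in\{k,\dots,2k-1\}$ has $U_n^i\le c_2/k$, and this $i$ has $U_n^i\le c_1/k$ and $D_n^i=g_n^\circ$. This event is independent of $\HH_k$. Its probability $\big(c_1(1-c_2/k)^{k-1}/K\big)^N$ has a positive limit. If both events occur, then $\gbold^{2k}=\gbold^\circ$. So the probability of a visit to $\gbold^\circ$ after $k_0$, given $\HH_{k_0}$, is bounded below by a positive constant. L\'evy's zero--one law completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:as}}]
Consider an epoch with configuration $\gbold^\circ$ and accurate frames. We claim that $\xx\le\xx^\circ$ throughout it. This holds at the start. If $\xx\le\xx^\circ$ and $x_n=x_n^\circ$, then Definition \ref{def:tow} gives $u_n(\gbold^\circ,\xx)\ge\lambda_n+\delta$, so $n$ is not dissatisfied. A dissatisfied player therefore has $x_n<x_n^\circ$, and its next level is at most $x_n^\circ$. This proves the claim. If also $w_n\ge B_n$ for all $n$, then no dissatisfied player is at its ceiling, and the epoch never ends.

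By Lemmas \ref{lem:frames}(a) and \ref{lem:explore}, almost every run with infinitely many resets would contain such an epoch. Hence there is almost surely a last epoch. In it, every dissatisfied player raises its action, which can happen at most $N\Lambda$ times. After that nobody is dissatisfied and the profile is fixed. It satisfies \eqref{eq:qos} by Lemma \ref{lem:frames}(a) and (b). The final statement follows by applying the claim to the last epoch, with $(\hat\gbold,\xx)$ in place of $(\gbold^\circ,\xx^\circ)$.
\end{proof}

\subsection{A Potential for the Switching Step}\label{sec:potential}
From here to the end of the section, Assumptions \ref{assu-noise}--\ref{assu-step} are in force. We build a separate potential for each player $i$, which we now fix. We use the normalized quantities
\[
A_{nm}=F_{nm}\xi_m/\xi_n,\qquad v_n=w_n/\xi_n,\qquad z_n=x_n/\xi_n .
\]
Define a nonnegative matrix $P$ by
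\[
P_{nm}=\frac{A_{nm}\phi'(A_{nm})}{K}\quad(m\ne n),\qquad
P_{nn}=\frac1K\sum_{m\ne n}\big(\phi(A_{nm})-A_{nm}\phi'(A_{nm})\big).
\]
By Assumption \ref{assu-load}(b), its row sums are at most $1-\epsilon$. Let $\mu_n=\sum_{l\ge0}(P^l)_{in}$. Then $\mu_n\geq0$ and
\begin{equation}\label{eq:mu}
\mu_i\ge1,\qquad\sum_n\mu_n\le\frac1\epsilon,\qquad\sum_n\mu_nP_{nm}\le\mu_m\quad\text{for all }m .
\end{equation}
For $m\ne n$, put
\[
b_{nm}(\vv)=\min\{A_{nm}v_nv_m,\,2v_n^2\},\qquad C_{nm}(\vv)=v_n^2\,\phi(A_{nm}v_m/v_n).
\]
With $y=A_{nm}v_m/v_n$, we have $b_{nm}=v_n^2\,y\phi'(y)\le C_{nm}$. Summing over ordered pairs, define
\[
\Phi(\gbold,\vv)=\sum_{n\ne m}\mu_nb_{nm}(\vv)\II\{g_n=g_m\},\qquad
Q(\vv)=\frac1K\sum_{n\ne m}\mu_nC_{nm}(\vv),\qquad
W(\vv)=\sum_n\mu_nv_n^2 .
\]
The potential is
\[
V(\gbold,\vv)=\Phi(\gbold,\vv)+\frac{1+\gamma}{\gamma}\Big[\Big(1-\frac\epsilon2\Big)W(\vv)-Q(\vv)\Big].
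\]
The term $\Phi$ measures the current conflicts. The new conflicts created by redraws will be paid for by the growth of $Q$, and the load condition keeps $Q$ below $W$.

\begin{lemma}\label{lem:static}
Let $\vv$ be a positive vector.
\begin{enumerate}[label=(\alph*)]
\item $Q(\vv)\le(1-\epsilon/2)W(\vv)$. In particular, $V\ge0$.
\item Let $\vv'$ be obtained by multiplying some coordinates of $\vv$ by $1+\gamma$, including at least one of $v_n$ and $v_m$. Then
\[
b_{nm}(\vv')\le\frac{1+\gamma}{\gamma}\big(C_{nm}(\vv')-C_{nm}(\vv)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Bounding $\phi$ by its tangent at $A_{nm}$ gives
\[
C_{nm}(\vv)\le\big(\phi(A_{nm})-A_{nm}\phi'(A_{nm})\big)v_n^2+A_{nm}\phi'(A_{nm})v_nv_m .
\]
Using the row sums of $P$ and \eqref{eq:mu}, we get
\[
Q(\vv)\le\sum_{n,m}\mu_nP_{nm}v_nv_m\le\frac12\sum_{n,m}\mu_nP_{nm}(v_n^2+v_m^2)\le\frac{(1-\epsilon)+1}{2}\,W(\vv).
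\]

(b) Suppose first that $v_n'=(1+\gamma)v_n$. The function $v_n\phi(A_{nm}v_m/v_n)$ is nondecreasing in both variables, because $\phi$ is increasing and $\phi(y)/y$ is nonincreasing. Hence $C_{nm}(\vv)\le C_{nm}(\vv')/(1+\gamma)$, and the claim follows from $b_{nm}\le C_{nm}$.

Otherwise $v_n'=v_n$ and $v_m'=(1+\gamma)v_m$. With $y=A_{nm}v_m'/v_n$, concavity gives
\[
C_{nm}(\vv')-C_{nm}(\vv)=v_n^2\Big[\phi(y)-\phi\Big(\frac{y}{1+\gamma}\Big)\Big]\ge\frac{\gamma}{1+\gamma}\,v_n^2\,y\phi'(y)=\frac{\gamma}{1+\gamma}\,b_{nm}(\vv').\qedhere
\]
\end{proof}

The next lemma is the main step. It says that the potential falls whenever player $i$ has been driven to a large action.

\begin{lemma}\label{lem:drift}
Suppose that $0\le x_n\le w_n$ and $x_n\le(1+\gamma)I_n(\gbold,\xx)$ for all $n$. Let $(\gbold',\vv')$ be the result of one switching step from $(\gbold,\vv)$ with actions $\xx$. Then
\[
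\expec V(\gbold',\vv')-V(\gbold,\vv)\le\frac{\gamma\epsilon}{4}\Big(\frac{16}{\epsilon^3}-z_i^2\Big).
\]
\end{lemma}
\begin{proof}
Let $E_{nm}$ be the event that at least one of $n$ and $m$ redraws. Outside $E_{nm}$, the $(n,m)$ terms of $\Phi$ and $Q$ do not change. The set of redrawing players determines $\vv'$. Given this set, on $E_{nm}$, we have $g_n'=g_m'$ with probability exactly $1/K$. Therefore, by Lemma \ref{lem:static}(b),
\begin{equation}\label{eq:phi}
\expec\Phi(\gbold',\vv')-\Phi(\gbold,\vv)=-X+\frac1K\sum_{n\ne m}\mu_n\expec[b_{nm}(\vv');E_{nm}]
\le-X+\frac{1+\gamma}{\gamma}\big(\expec Q(\vv')-Q(\vv)\big),
\end{equation}
where
\[
X=\sum_{n\ne m}\mu_nb_{nm}(\vv)\,\PP(E_{nm})\,\II\{g_n=g_m\}
\]
is the expected weight of the conflicts that are dissolved.

We bound $X$ from below. Since $p_n,p_m\le\gamma$,
\[
\PP(E_{nm})=p_n+p_m-p_np_m\ge(1-\gamma/2)(p_n+p_m).
\]
The square law $p_n=\gamma z_n^2/v_n^2$ gives
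\[
A_{nm}v_nv_m(p_n+p_m)\ge2A_{nm}v_nv_m\sqrt{p_np_m}=2\gamma A_{nm}z_nz_m,\qquad 2v_n^2(p_n+p_m)\ge2\gamma z_n^2 .
\]
Thus $b_{nm}(\vv)\PP(E_{nm})\ge\gamma(2-\gamma)z_n\min\{A_{nm}z_m,z_n\}$. Summing over the players $m\neq n$ in the game of $n$, and using $x_n\le(1+\gamma)I_n(\gbold,\xx)$, we have
\[
\sum_m\min\{A_{nm}z_m,z_n\}\ge\min\Big\{\sum_mA_{nm}z_m,\;z_n\Big\}\ge\frac{z_n}{1+\gamma}-1 .
\]
It follows that
\begin{equation}\label{eq:X}
X\ge\gamma\sum_n\mu_n\Big(\frac{2-\gamma}{1+\gamma}z_n^2-2z_n\Big).
\end{equation}

As in \eqref{eq:budget}, $\expec W(\vv')-W(\vv)=\gamma^2(2+\gamma)\sum_n\mu_nz_n^2$. We combine this with \eqref{eq:phi} and \eqref{eq:X}. The terms in $Q$ cancel, and we are left with
\[
\expec V(\gbold',\vv')-V(\gbold,\vv)\le\gamma\sum_n\mu_n(\kappa z_n^2+2z_n),\qquad
\kappa=(1+\gamma)(2+\gamma)\Big(1-\frac\epsilon2\Big)-\frac{2-\gamma}{1+\gamma}.
\]
The first term of $\kappa$ is at most $2+3\gamma+\gamma^2-\epsilon$. The fraction equals $2-3\gamma+3\gamma^2/(1+\gamma)$, which is at least $2-3\gamma+\gamma^2$. So $\kappa\le6\gamma-\epsilon\le-\epsilon/2$. Since $2z-\epsilon z^2/4\le4/\epsilon$ for all $z$, the drift is at most
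\[
\gamma\sum_n\mu_n\Big(\frac4\epsilon-\frac\epsilon4z_n^2\Big).
\]
The first two inequalities of \eqref{eq:mu} finish the proof.
\end{proof}

\subsection{Convergence Times}
Let $\chi_k$ be the indicator that epoch $k$ really ends and that all frames up to its end are accurate. It is $\HH_k$-measurable and nonincreasing in $k$. Put $\Sigma_\ell=\sum_{k\le\ell}\expec\chi_k$.

\begin{lemma}\label{lem:count}
For either algorithm, every player $i$ and every $\ell\ge1$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\sum_{k\le\ell}\expec\big[\chi_k\,\II\{x_i^k=\min\{w_i^k,B_i\}\}\big]\le\frac{2\Lambda}{\gamma}+h_i\Sigma_\ell$.
\item $\displaystyle\sum_{k\le\ell}\expec\big[\chi_k\,\II\{i\text{ redraws after epoch }k\}\big]\le\Lambda+\frac{\ln(1+\Sigma_\ell)}{\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim is trivial if $h_i>1$, so let $h_i\le1$. Then $B_i\ge4\xi_i\ge4a_i$, which gives $\Lambda\ge1/\gamma$.

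Write $V_k=V(\gbold^k,\vv^k)$. The initial configuration is uniform, so $\expec\Phi(\gbold^1,\vv^1)\le Q(\vv^1)$. Since $\vv^1\le\one$ and $(1+\gamma)(1-\epsilon/2)\le1$, we get $\expec V_1\le W(\vv^1)/\gamma\le1/(\gamma\epsilon)$. When $\chi_k=1$, \eqref{eq:sub} holds and Lemma \ref{lem:drift} applies. As $V\ge0$,
\[
\expec[\chi_{k+1}V_{k+1}]\le\expec[\chi_kV_{k+1}]\le\expec[\chi_kV_k]+\frac{\gamma\epsilon}{4}\,\expec\Big[\chi_k\Big(\frac{16}{\epsilon^3}-(z_i^k)^2\Big)\Big].
\]
Summing over $k\le\ell$ gives
\[
\sum_{k\le\ell}\expec\big[\chi_k(z_i^k)^2\big]\le\frac{16}{\epsilon^3}\Sigma_\ell+\frac{4}{\gamma^2\epsilon^2}.
\]
By \eqref{eq:h}, the epochs with $x_i^k=B_i$ therefore contribute at most
\[
h_i\Big(\Sigma_\ell+\frac{\epsilon}{4\gamma^2}\Big)\le h_i\Sigma_\ell+\frac\Lambda\gamma
\]
to the sum in (a). The other epochs counted there have $x_i^k=w_i^k<B_i$. After each of them player $i$ redraws with probability $\gamma$, and it can redraw at most $\Lambda$ times while its budget is below $B_i$. Their expected number is thus at most $\Lambda/\gamma$.

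(b) Let $Y$ be the random count whose mean appears on the left. Since $\chi_k$ is nonincreasing,
\[
a_i^2(1+\gamma)^{2Y}=a_i^2+\sum_{k\le\ell}\chi_k\big((w_i^{k+1})^2-(w_i^k)^2\big).
\]
By \eqref{eq:budget}, the right side has mean at most $B_i^2(1+\Sigma_\ell)$. Now take logarithms, and use Jensen's inequality and $2\ln(1+\gamma)\ge\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(a) In Algorithm \ref{algo}, an epoch ends only if some player is at its ceiling. Summing Lemma \ref{lem:count}(a) over the players gives
\[
\Sigma_\ell\le\frac{2N\Lambda}{\gamma}+\frac12\Sigma_\ell .
\]
Since $\Sigma_\ell$ is finite, $\Sigma_\ell\le4N\Lambda/\gamma$ for every $\ell$. On $\EE$ we have $S=\sum_k\chi_k$, which proves the bound on $S$.

A frame with a dissatisfied player contains a raise or ends the epoch. There are at most $(N\Lambda+1)(S+1)$ such frames. On $\EE$, consider the first frame with no dissatisfied player. It has $\theta=3\delta/4$, so $u_n\ge\lambda_n+\delta/2$ for all $n$ by Lemma \ref{lem:frames}(b). The next frame has the same profile and $\theta=\delta/4$, and every average observation in it is at least $\lambda_n+\delta/4$. By induction, nobody is ever dissatisfied again. Hence
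\[
\expec[\tau;\EE]\le(N\Lambda+1)(4N\Lambda/\gamma+1)\le10N^2\Lambda^2/\gamma .
\]

(b) Let $\ell\to\infty$ in Lemma \ref{lem:count}(b).

(c) The proof of (a) used no property of the rewards other than Assumption \ref{assu-load}. Apply it to the rewards $(\lambda_n+\delta)\II\{x_n\ge I_n(\gbold,\xx)\}$, observed without noise. The resulting profile consists of levels and has $x_n\ge I_n(\gbold,\xx)$ for all $n$. By Assumption \ref{assu-load}(a), it gives every player reward at least $\lambda_n+\delta$ in the original game.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fd}}]
The first $J$ frames lie in the first $\ell=\lceil\sqrt{2J}\rceil\le2\sqrt J$ epochs, each of which has at most $\ell$ frames. On $\EE$, every $\chi_k$ equals 1, and player $n$ is dissatisfied whenever $u_n<\lambda_n$. In such a frame it either raises its action, which happens at most $\Lambda$ times per epoch, or is at its ceiling, where it stays until the epoch ends. By Lemma \ref{lem:count}(a) and $\Sigma_\ell\le\ell$,
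\[
\expec[R_n(J);\EE]\le\ell\Lambda+\ell\Big(\frac{2\Lambda}{\gamma}+h_n\ell\Big)\le\frac{6\Lambda\sqrt J}{\gamma}+4h_nJ .
\]
The bound on redraws follows from Lemma \ref{lem:count}(b).
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section $\lambda_n=c_{n,n}=1$, so a game is specified by $G$, $N_0$ and the limits $B_n$. The requirement \eqref{eq:qos} reads
\begin{equation}\label{eq:lin}
x_n\ge N_0+\sum_{m:\,g_m=g_n}G_{nm}x_m\quad\text{for all }n .
\end{equation}
Two players with $G_{nm},G_{mn}\ge1$ must be in different games, since otherwise each would need a larger action than the other.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(a)}]
Take $N=K+1$ and $G=\one\one^T-\mathbf I$. Then $\rho(G)=K$, and two players must share a game.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(b)}]
Given a graph $H$ on $q$ vertices and an integer $0\le e\le\binom q2$, it is NP-hard to decide whether $H$ has a $K$-coloring with at most $e$ monochromatic edges. For $K=2$ this is simple Max-Cut, and for $K\ge3$ it contains $K$-colorability \cite{GJS}. By adding isolated vertices, we may assume $q\ge2$ and $K/(q-1)\le\epsilon$.

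Let $\Gamma$ be the adjacency matrix of $K$ disjoint copies of $H$, so that $N=Kq$. Set
\[
G=\frac{\one\one^T-\mathbf I+\Gamma/q^2}{\Theta},\qquad\Theta=q-1+\frac{2e+2}{q^3}\le q,\qquad N_0=\frac1{2q^4},
\]
and take any limits $B_n\ge2$. The row sums give $\rho(G)\le Kq/(q-1)\le K+\epsilon$.

Suppose that the coloring exists. Use its $K$ cyclic shifts on the $K$ copies. Every game then contains $q$ players and at most $e$ edges. Let $d_n$ be the number of neighbors of $n$ in its game, and let $x_n=1+d_n/q^3\in[1,1+q^{-2}]$. Then
\[
\Theta\sum_{m:\,g_m=g_n}G_{nm}x_m\le q+\frac{2e}{q^3}-x_n+\frac{d_n}{q^2}\Big(1+\frac1{q^2}\Big)\le(q-1)x_n+\frac{2e+1}{q^3}\le\Big(\Theta-\frac1{q^3}\Big)x_n .
\]
So noise plus interference is at most $(1-q^{-4}/2)x_n$, and $u_n\ge1+q^{-4}/2\ge1+N^{-4}$.

Conversely, suppose that \eqref{eq:lin} holds. The block of $G$ in each nonempty game is symmetric and has spectral radius below 1. If the game has $q'$ players and $e'$ edges, the Rayleigh quotient of the all-ones vector gives
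\[
q'-1+\frac{2e'}{q^2q'}<\Theta\le q .
\]
Thus $q'\le q$ in every game, which forces $q'=q$ in every game, and then $e'\le e$. Some copy of $H$ therefore has at most $e$ monochromatic edges. Running the supposed algorithm and checking the $K$ colorings it produces would put an NP-hard problem in RP.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(c)}]
Let $N_0=1/2$ and fix a depth $d\ge1$. We build a tree whose nodes are pairs of players. The root consists of two players with mutual gains 1. For each pair $\{p,q\}$ at depth less than $d$, add three new players $n_1,n_2,n_3$ with
\[
G_{n_lp}=G_{n_lq}=0.7,\qquad G_{n_ln_{l+1}}=0.5\quad(\text{indices modulo }3).
\]
The children of $\{p,q\}$ are the six pairs $\{n_l,p\}$ and $\{n_l,q\}$. There are $N=2+3(6^d-1)/5\le6^d$ players. Set all remaining off-diagonal entries to $0.01/N$. The row sums of $F=1.01\,G$ are at most $1.01\cdot1.91<2(1-1/30)$, so Assumption \ref{assu-load} holds as stated.

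Suppose that \eqref{eq:lin} holds. Call a pair \emph{split} if its players are in different games. The root is split, and the product of its two actions is at least $1/4$. Let $\{p,q\}$ be a split pair at depth less than $d$. Two of its three new players share a game, and we may write them as $n_l$ and $n_{l+1}$. This game contains one of $p$ and $q$, say $p$. Then $x_{n_{l+1}}\ge0.7x_p$, and so
\[
x_{n_l}\ge0.7x_p+0.5x_{n_{l+1}}\ge1.05\,x_p .
\]
The child $\{n_l,q\}$ is split, and its product of actions is at least $1.05\,x_px_q$. After $d$ steps we obtain $\max_nx_n\ge1.05^{d/2}/2\ge N^{1/75}/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}(d)}]
Group the players into $N/2$ pairs with mutual gains 1. Let all other cross gains be $0.01/N$, and let $N_0=1/2$ and $B_n=30\sqrt N$. Assumption \ref{assu-load} holds with $F=1.01\,G$, $\bxi=\one$, $\delta=0.01$ and $\epsilon=1/3$, and $\sum_nh_n=0.48$. Theorem \ref{thm:main} applies with $a_n=1$, $\gamma=1/36$ and $\Lambda=\mathcal O(\log N)$.

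We use only two features of Meta-ToP. Its initial configuration is uniform. At each timestep, given the history and the signals, the players change games independently, with a probability $\pi_g$ that depends only on their current game $g\in\{1,2\}$.

Let $Z_t$ be the number of pairs whose two players share a game. Requirement \eqref{eq:qos} needs $Z_t=0$. In one step, a separated pair comes together with probability $\alpha=\pi_1(1-\pi_2)+\pi_2(1-\pi_1)$. A pair in game $g$ separates with probability $2\pi_g(1-\pi_g)\le\min\{1/2,2\alpha\}$, where we used $\alpha\ge\min\{\pi_g,1-\pi_g\}$.

If $Z_t\le N/10$, the conditional mean of $2^{-Z_{t+1}}$ is at most
\[
2^{-Z_t}(1-\alpha/2)^{N/2-Z_t}(1+2\alpha)^{Z_t}\le2^{-Z_t}\exp\Big(\frac\alpha2\Big(5Z_t-\frac N2\Big)\Big)\le2^{-Z_t}.
\]
If $Z_t>N/10$, it is at most $(3/4)^{Z_t}\le(3/4)^{N/10}$. Hence $2^{-Z_t}-t(3/4)^{N/10}$ is a supermartingale, with initial mean $(3/4)^{N/2}$. Stopping it at time $T$ or when $Z_t=0$, whichever comes first, gives the bound.
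\end{proof}

\section{CONCLUSIONS}
We showed that players in a Meta Tug-of-War game can find a good configuration in polynomial time, provided that the load is below the number of games and the actions have enough headroom. It suffices that each player leaves its game with probability proportional to its squared action, relative to a budget that grows as it moves. In power control, this turns the single-channel condition $\rho(G)<1$ into $\rho(G)<K$, for arbitrary gains and noisy bandit feedback. In the worst case, the same value $K$ is the threshold for feasibility, for efficient centralized computation and for efficient distributed learning.

We do not claim that the quadratic dependence on $N$ is optimal, or that every individual network above the threshold is hard. The exponent of the necessary headroom lies between $1/75$ and $1/2$, and its value is open. Both algorithms use a common clock, and it would be useful to have a version of the square law that needs no simultaneous resets.

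\end{document}
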